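# Extrapolating CVaR gradients and optimal portfolios under one-dimensional tail assumptions: sharp rates in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deo and Murthy showed that the Conditional Value-at-Risk (CVaR) of a heavy-tailed objective, and its gradient, can be extrapolated across a bounded ratio of tail levels when the risk factors have a joint extreme value limit. We show that no joint limit is needed: their formulas hold if and only if each portfolio has a regularly varying tail. Under a second-order version of this one-dimensional condition, we bound the error for every ratio of levels, with a sharp exponent and constants free of the dimension. We then determine how well extrapolation can be done from $n$ observations in $\mathbb R^d$. With extreme value index $\xi<1$ and second-order exponent $\tau$, the minimax error for the normalized gradient is $(d/n)^{\min\{\tau/(1+2\tau),\,(1-\xi)\tau/(1+\tau)\}}$, up to a logarithm when the two exponents coincide. The minimax relative optimality gap in CVaR minimization is $(d/n)^{\tau/(1+\tau)}$. Neither rate deteriorates as the target tail probability tends to zero.

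## 1. Introduction

Conditional Value-at-Risk measures a decision by its average loss over the worst outcomes. Let $X$ be a random vector in $\mathbb R^d$, and let $L(\theta)=\ell(\theta^\top X)$ be the loss of a portfolio $\theta$. If $v_\beta(\theta)$ is the $(1-\beta)$-quantile of $L(\theta)$, the CVaR is
$$C_\beta(\theta)=\frac1\beta\int_0^\beta v_t(\theta)\,dt=\min_v\Big\{v+\frac1\beta E\,(L(\theta)-v)^+\Big\},\tag{1}$$
and the minimum is attained at $v_\beta(\theta)$ [17]. Only about $n\beta$ of $n$ observations fall in the relevant tail, so sample averages fail when $\beta$ is very small.

Deo and Murthy [8] proposed to work at a larger level $\beta_0$ and extrapolate, as Weissman [18] did for quantiles. They take $X\ge0$ in a multivariate domain of attraction, with largest extreme value index $\xi$, and a finite-variance loss with $\ell'(u)\sim c_1u^{p-1}$. Their Theorem 3.1 states that, for $\theta$ with positive coordinates,
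$$C_\beta(\theta)=(\beta_0/\beta)^{p\xi}\,C_{\beta_0}(\theta)\,(1+o(1)),\tag{2}$$
$$\nabla C_\beta(\theta)=(\beta_0/\beta)^{p\xi}\,\nabla C_{\beta_0}(\theta)+o(|\nabla C_\beta(\theta)|),\tag{3}$$
as $\beta\to0$ with $\beta_0/\beta$ tending to a limit in $(1,\infty)$. The dimension is fixed and no rate is given. We improve this result in three ways.

1) We find the exact hypothesis. Formulas (2) and (3) hold for all such $\theta$ if and only if each $\theta^\top X$ has a regularly varying tail (Theorem 2.1).

2) We quantify the error. If each portfolio tail is Pareto up to a relative error $O(\beta^\tau)$ at level $\beta$, the error in (3) is $O(\beta_0^{(1-\xi)\tau}\log(1/\beta_0))$ relative to the CVaR. The bound is uniform in $\beta\le\beta_0$ and in $d$, and its exponent cannot be improved (Theorem 2.2).

3) We construct estimators of the gradient and of the optimal portfolio, and prove matching minimax lower bounds for every $d\ge2$ (Theorems 3.1 and 3.2). In particular, order $d\,\varepsilon^{-1-1/\tau}$ observations are necessary and sufficient to find a portfolio within a factor $1+\varepsilon$ of optimal, however small $\beta$ is.

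The closest earlier results are asymptotic, in fixed dimension, and assume a joint tail limit. For linear losses, the coordinates of $\nabla C_\beta$ are marginal expected shortfalls. Cai et al. [6] and Padoan et al. [15] prove central limit theorems for these under joint second-order conditions. Mainik and Rüschendorf [14] identify and estimate the limiting optimal portfolio. Pardhi and Deo [16] obtain asymptotically optimal portfolios beyond the range of the data, a central limit theorem, and a quadratic optimality gap under further regularity. Such additional structure can give faster rates on smaller classes.

Here we assume no rate of joint convergence, no density, no curvature or uniqueness of the optimum, and no second moment. Our condition is a univariate one, of the kind for which Hall and Welsh [11] found the optimal tail-index rate $n^{-\tau/(1+2\tau)}$.

Section 2 treats the extrapolation formulas and Section 3 the estimators. Section 4 contains the proofs, with three lemmas deferred to the appendix.

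**Notation.** We write $|\cdot|$ for the Euclidean norm, $x^+=x_+=\max\{x,0\}$, and $q_\beta(\theta)$ for the $(1-\beta)$-quantile of $\theta^\top X$. Throughout, $\xi=1/\alpha$. Positive constants $K,c$ may change from line to line. Like the constants in $O(\cdot)$ and $\asymp$, they never depend on $d$, $n$ or the tail levels.

Let $W=\mathbb I\{L(\theta)>v_\beta(\theta)\}+a\,\mathbb I\{L(\theta)=v_\beta(\theta)\}$, with $a\in[0,1]$ chosen so that $EW=\beta$. Then $C_\beta(\theta)=\beta^{-1}E[WL(\theta)]$, and no other $[0,1]$-valued weight of mean $\beta$ gives a larger value. As in [8, 12], we use
$$\nabla C_\beta(\theta)=\beta^{-1}E\big[W\ell'(\theta^\top X)X\big].$$
For convex $\ell$ this is a subgradient, and it is the gradient wherever one exists.

## 2. Extrapolation of CVaR and its gradient

### 2.1. A necessary and sufficient condition

We begin with the losses of [8].

**Assumption 1.** The loss $\ell\ge0$ is measurable and locally bounded. It is differentiable for large $u$, with $\ell'(u)\sim c_1u^{p-1}$ as $u\to\infty$, where $c_1>0$ and $p\ge1$.

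**Theorem 2.1.** *Let $X$ take values in $\mathbb R^d_+$, let Assumption 1 hold, and let $\alpha>p$. The following are equivalent.*

*(a) For every $\theta\in\mathbb R^d_{++}$, the tail $P(\theta^\top X>u)$ is regularly varying with index $-\alpha$.*

*(b) For every $\theta\in\mathbb R^d_{++}$, we have $0<C_\beta(\theta)<\infty$, and (2) holds whenever $\beta\to0$ and $\beta_0/\beta$ has a limit in $(1,\infty)$.*

*(c) Statement (b) holds, and so does (3) in the same regime.*

The assumptions of [8] imply (a) with $\alpha>p$; see Proposition 5.1 there. So Theorem 2.1 contains their result. For an example outside their setting, let $R\ge1$ be Pareto and $X=R\,(2+\sin\log\log(eR),\,1)$. This satisfies (a), although the ratio of the marginal quantiles has no limit.

### 2.2. A dimension-free error bound

From now on $X$ and $\theta$ may have coordinates of either sign. Fix $\alpha>p\ge1$, $\tau>0$ and $M\ge1$, and take $\ell(u)=u_+^p$. For $p=1$ and small $\beta$, this gives the CVaR of the linear loss.

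**Assumption 2.** For each $\theta$ in a compact convex set $\Theta$, there is $w(\theta)\in(0,\infty)$ such that
$$\big|u^\alpha P\big(\theta^\top X>u\,w(\theta)\big)-1\big|\le Mu^{-\alpha\tau}\qquad\text{for all }u>0.\tag{4}$$

Let $\mathcal P(\Theta)$ be the class of such laws. For $u\le1$, the inequality holds automatically.

**Example 1.** A centered multivariate $t$ law with $\alpha$ degrees of freedom satisfies (4) for all $\theta\neq0$, with $\tau=2/\alpha$. The constant $M$ depends on neither the dimension nor the scatter matrix. If $X=RZ$, with $R$ Pareto of index $\alpha$ and independent of $Z$, then (4) holds whenever
$$0<E(\theta^\top Z)_+^{\alpha(1+\tau)}\le M\,[E(\theta^\top Z)_+^\alpha]^{1+\tau}<\infty.$$
In other models, such as those with independent coordinates, $M$ may grow with $d$.

To measure gradients, fix a symmetric convex body $B\subset\mathbb R^d$ of directions, and put $\|z\|_B=\max_{h\in B}h^\top z$. Let $\mathcal P(\theta,B)$ consist of the laws in $\mathcal P(\theta+B)$ for which $w\le Mw(\theta)$ on $\theta+B$. For example, $B=\{h:|h_j|\le\theta_j/2\}$ measures the $\ell_1$ error in the risk contributions $\theta_j\partial_jC_\beta$. Lower bounds are stated for $\theta=e_1$ and the Euclidean ball $B_0$ of radius $1/2$.

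**Theorem 2.2.** *There is $K=K(\alpha,\tau,M,p)$ such that the following holds for $\beta_0\le1/K$ and $\delta=\beta_0^\tau$.*

*(a) For every $d,\theta,B$, every law in $\mathcal P(\theta,B)$ and every $\beta\le\beta_0$,*
$$\big|C_\beta(\theta)-(\beta_0/\beta)^{p\xi}C_{\beta_0}(\theta)\big|\le K\delta\,C_\beta(\theta),$$
$$\big\|\nabla C_\beta(\theta)-(\beta_0/\beta)^{p\xi}\nabla C_{\beta_0}(\theta)\big\|_B\le K\delta^{1-\xi}\log(e/\delta)\,C_\beta(\theta).\tag{5}$$

*(b) Let $d\ge2$ and $M\ge M_0(\alpha,\tau)$. For some law in $\mathcal P(e_1,B_0)$, the left side of (5) is at least $K^{-1}\delta^{1-\xi}C_\beta(e_1)$ for all $\beta\le\beta_0/K$.*

The bound for the value is routine. The content of the theorem is that the gradient inherits a rate from the one-dimensional tails, and that its exponent is smaller by exactly the factor $1-\xi$.

## 3. Rate-optimal data-driven estimators

Let $X_1,\dots,X_n$ be independent copies of $X$. The algorithms below use $\tau$ and a crude bound on $\alpha$. They use neither $M$, the value of $\alpha$, nor the target level $\beta$.

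### 3.1. Estimating the gradient

We estimate $\Gamma_\beta=\nabla C_\beta(\theta)/C_\beta(\theta)$. The remaining scalar factor $C_\beta(\theta)$ is a classical univariate extrapolation problem [18].

Formula (3) uses a single threshold and so incurs the bias in Theorem 2.2(b). To reduce it, we write a derivative as a telescoping sum of finite differences, as in multilevel Monte Carlo [10]. Finer differences are then estimated at higher thresholds. The last step of the algorithm is the usual median-and-net device; see [13].

Fix an integer $m>\alpha$. Choose nodes $s_1,\dots,s_m\in[-\frac12,\frac12]$ and weights $a_l$ such that $\sum_la_lF(s_l)=F'(0)$ for all polynomials $F$ of degree less than $m$. Put
$$D_bF=b^{-1}\sum_la_lF(bs_l),\qquad 0<b\le1.$$
The operator $D_b$ always acts on the variable $s$. Fix also a smooth nondecreasing function $g$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

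> **Algorithm 1: Gradient extrapolation with several thresholds**
>
> Steps 1 and 2 take a direction $h\in B$ and a block of $2N$ observations.
>
> **Step 1.** Put $\beta_0=N^{-1/(1+2\tau)}$. From the first $N$ observations, compute the empirical versions $\hat q_1,\hat q_2$ of $q_{\beta_0}(\theta),q_{2\beta_0}(\theta)$. Return $0$ unless $\hat q_1>\hat q_2>0$. Put $\hat\xi=1/\hat\alpha=\log_2(\hat q_1/\hat q_2)$.
>
> **Step 2.** For $0\le j\le J=\lfloor\hat\xi\tau(1+\tau)^{-1}\log_2N\rfloor$, put
> $$b_j=2^{-j},\qquad u_j=\hat q_1\,2^{j/(1+2\tau)},\qquad \beta_j=\beta_0\,2^{-j\hat\alpha/(1+2\tau)}.$$
> With $D_{b_{-1}}=0$, compute from the other $N$ observations
> $$T_j=\frac1{N\beta_j}\sum_i(D_{b_j}-D_{b_{j-1}})\,g\big((\theta+sh)^\top X_i/u_j\big).$$
> Return $p\hat\xi\sum_jT_j\big/\int g'(x)x^{-\hat\alpha}dx$.
>
> **Step 3.** Given a failure probability $\eta$, split the data into $\lceil6(d\log5+\log(1/\eta))\rceil$ blocks of equal even size. Take a $\frac12$-net of $B$, in the norm with unit ball $B$, with at most $5^d$ points. For each $h$ in the net, let $\mu_h$ be the median of the block outputs. Return a vector $\hat\Gamma$ minimizing $\max_h|h^\top\hat\Gamma-\mu_h|$.

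In the next two theorems, $\eta\in(0,1)$ is arbitrary. The constant $K$ depends only on $\alpha,\tau,M,p,\eta$ and the fixed choices made in the algorithms. Put
$$\gamma=\min\Big\{\frac{\tau}{1+2\tau},\ \frac{(1-\xi)\tau}{1+\tau}\Big\}.$$

**Theorem 3.1.** *Let $n\ge Kd$.*

*(a) For every law in $\mathcal P(\theta,B)$, with probability at least $1-\eta$,*
$$\sup_{\beta\le d/n}\|\hat\Gamma-\Gamma_\beta\|_B\le K(d/n)^\gamma.$$
*If $\xi=\tau/(1+2\tau)$, the right side is multiplied by $\log(n/d)$.*

*(b) Let $d\ge2$, $M\ge M_0$ and $\beta\le d/n$. For every estimator $\tilde\Gamma$, there is a law in $\mathcal P(e_1,B_0)$ under which $\|\tilde\Gamma-\Gamma_\beta\|_{B_0}\ge K^{-1}(d/n)^\gamma$ with probability at least $1/4$.*

Thus, for $\xi<\tau/(1+2\tau)$, the whole gradient is estimated at the tail-index rate, with $n/d$ in place of $n$. For heavier tails a slower rate is unavoidable.

### 3.2. Estimating the optimal portfolio

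Under Assumption 2, many different tail functionals rank portfolios in nearly the same way. We may therefore fit a bounded one, which concentrates well, and borrow curvature from a convex one. Let $\varphi(x)=\min\{(x-1)^+,1\}$, and fix $0<\lambda\le\min\{1,(\alpha-1)/16\}$.

> **Algorithm 2: Portfolio selection for all extreme levels**
>
> **Step 1.** Put $\beta_0=(d/n)^{1/(1+\tau)}$. Let $\hat P$ be the empirical law of the first half of the data. Set
> $$\hat u=\inf\Big\{u>0:\min_{\theta\in\Theta}\hat P(\theta^\top X>u)\le\beta_0\Big\},\qquad \hat\Theta=\big\{\theta\in\Theta:\hat P(\theta^\top X>\hat u)\le16\beta_0\big\}.$$
>
> **Step 2.** Return the mean $\hat\theta$ of the density on $\hat\Theta$ proportional to
> $$\exp\Big(-\lambda\sum_i\varphi(\theta^\top X_i/\hat u)\Big),$$
> where the sum is over the second half of the data. Volume is taken in the affine hull of $\Theta$. If the density is undefined, return any point of $\Theta$.

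**Theorem 3.2.** *Let $n\ge Kd$ and $\beta_0=(d/n)^{1/(1+\tau)}$.*

*(a) For every compact convex $\Theta\subset\mathbb R^d$ and every law in $\mathcal P(\Theta)$, with probability at least $1-\eta$,*
$$C_\beta(\hat\theta)\le\Big(1+K(d/n)^{\tau/(1+\tau)}\Big)\inf_{\theta\in\Theta}C_\beta(\theta)\qquad\text{for all }\beta\le\beta_0.$$

*(b) Let $\Theta$ be the unit simplex, $d\ge2$, $M\ge M_0$ and $\beta\le\beta_0/K$. For every $\Theta$-valued estimator $\tilde\theta$, there is a law in $\mathcal P(\Theta)$ under which, with probability at least $1/4$,*
$$C_\beta(\tilde\theta)\ge\Big(1+K^{-1}(d/n)^{\tau/(1+\tau)}\Big)\inf_{\theta\in\Theta}C_\beta(\theta).$$

**Remark 1.** The optimality gap decays polynomially faster than the tail-index error. In fixed dimension, Algorithm 2 uses about $n^{\tau/(1+\tau)}$ exceedances per portfolio, far fewer than the customary $n^{2\tau/(1+2\tau)}$.

**Remark 2.** The laws in our lower bounds are multivariate regularly varying and satisfy (4) for every $\theta\ne0$. Adding these two assumptions therefore does not improve the rates. These laws take both signs, and we claim no lower bounds for the subclass $X\ge0$.

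## 4. Proofs of Theorems 2.1, 2.2, 3.1 and 3.2

### 4.1. Proof of Theorem 2.1

***Step 1: (a) and (b) are equivalent.*** Under either statement, $\theta^\top X$ is unbounded. Hence $v_\beta=\ell(q_\beta)\sim c_1q_\beta^p/p$ for small $\beta$.

Statement (a) is equivalent to regular variation of $q_\beta$ at $0$ with index $-\xi$. Statement (b) is equivalent to regular variation of $C_\beta$ with index $-p\xi>-1$. Since $v_\beta$ is monotone, Karamata's theorem and the monotone density theorem [4, §§1.5–1.7], applied to (1), show that the two are equivalent.

***Step 2: (a) and (b) imply (3).*** Fix $\theta$ and a vector $h$ with $|h_j|\le\theta_j$. Put $f=\theta^\top X$ and $y=h^\top X$, so that $|y|\le f$. Replacing $\ell(u)$ by $c_1u^p/p$ changes $C_\beta$ and $h^\top\nabla C_\beta$ by $o(C_\beta)$. We may therefore take $\ell(u)=u^p$.

For $0<s\le1/4$ and $q=q_\beta(\theta)$, convexity and (1) give
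$$0\le C_\beta(\theta+sh)-C_\beta(\theta)-s\,h^\top\nabla C_\beta(\theta)\le\frac1\beta E\Big[\big((f+sy)^p-q^p\big)^+-(f^p-q^p)^+-spWf^{p-1}y\Big].$$
The integrand vanishes if $f<(1-2s)q$, and it is $O(s^2f^p)$ if $f>(1+2s)q$. In between it is $O(sq^p)$, and by (a) this event has probability $O(s\beta)$ once $\beta$ is small. So the right side is $O(s^2C_\beta(\theta))$ for small $\beta$.

Apply this at $\beta$ and at $\beta_0$, and use (2) at $\theta$ and at $\theta+sh$. We obtain
$$\limsup\frac{\big|h^\top\big(\nabla C_\beta(\theta)-(\beta_0/\beta)^{p\xi}\nabla C_{\beta_0}(\theta)\big)\big|}{C_\beta(\theta)}\le Ks.$$
Let $s\to0$. The vectors $h$ span $\mathbb R^d$, and $\theta^\top\nabla C_\beta=pC_\beta$, so (3) follows. ∎

### 4.2. Proof of Theorem 2.2(a)

***Step 1: The value.*** With $\Psi=w^\alpha$, condition (4) reads
$$\big|P(\theta^\top X>u)-\Psi(\theta)u^{-\alpha}\big|\le M\big(\Psi(\theta)u^{-\alpha}\big)^{1+\tau}.\tag{6}$$
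In particular, $P(\theta^\top X>u)\le(1+M)\Psi(\theta)u^{-\alpha}$. Inverting (6) and using (1), we get for $\beta\le1/K$
$$q_\beta(\theta)=w(\theta)\beta^{-\xi}\big(1+O(\beta^\tau)\big),\qquad C_\beta(\theta)=\frac{w(\theta)^p\beta^{-p\xi}}{1-p\xi}\big(1+O(\beta^\tau)\big).\tag{7}$$
This proves the bound for the value.

***Step 2: Smooth test functions.*** Scale $X$ so that $w(\theta)=1$, and fix $h\in B$. Write $f=\theta^\top X$, $y=h^\top X$, $f_s=f+sy$ and $\Psi(s)=\Psi(\theta+sh)$. Put
$$Y=|y|\,\mathbb I\{f+|y|/2>0\}.$$
Since $Y\le2\max\{f_1,f_{-1},0\}$, we have $P(Y>t)\le Kt^{-\alpha}$ for all $t>0$. As $1<\alpha<m$, integrating this bound gives, for every $t>0$ and every event $A$,
$$E\min\{Y/t,(Y/t)^m\}\le Kt^{-\alpha},\qquad E[Y;A]\le KP(A)^{1-\xi}.\tag{8}$$

Call a smooth function $g$ a *test function at scale* $\varepsilon\in(0,1]$ if it vanishes on $(-\infty,\frac12]$ and
$$|g'|\le K,\qquad |g^{(m)}|\le K\varepsilon^{1-m},\qquad \int|g'(x)|x^{-\alpha}dx\le K\varepsilon.$$
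Write $I(g)=\int g'(x)x^{-\alpha}dx$.

**Lemma 4.1.** *There is a number $\dot\Psi$, with $|\dot\Psi|\le K$, such that for every test function $g$ at scale $\varepsilon$, every $b\in(0,1]$ and every $u\ge1$:*

*(i)* $\big|u^\alpha E\,D_{\varepsilon b}\,g(f_s/u)-I(g)D_{\varepsilon b}\Psi\big|\le Ku^{-\alpha\tau}/b$;

*(ii)* $\big|D_{\varepsilon b}\,g(f_s/u)-(y/u)g'(f/u)\big|\le Kb^{-1}\min\{bY/u,(bY/u)^m\}$;

*(iii)* $|D_b\Psi-\dot\Psi|\le Kb^{\alpha-1}$.

Put $\delta_u=u^{-\alpha\tau}$ and take $b=\delta_u^\xi$. The lemma and (8) give
$$\big|u^{\alpha-1}E[y\,g'(f/u)]-I(g)\dot\Psi\big|\le K\big(\delta_u/b+b^{\alpha-1}\big)\le K\delta_u^{1-\xi}.\tag{9}$$
This bound does not depend on the scale $\varepsilon$.

***Step 3: The sharp cutoff.*** Let $S$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[\frac12,\infty)$. Put $S_j(x)=S(2^j(x-1))$. The primitives of $S_0$ and of $S_j-S_{j-1}$ that vanish at $-\infty$ are test functions at scales $1$ and $2^{-j}$. Summing (9) over $j\le J=\lceil\log_2(1/\delta_u)\rceil$ gives
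$$u^{\alpha-1}E[y\,S_J(f/u)]=\frac{\dot\Psi}{\alpha-1}+O(\omega(\delta_u)),\qquad \omega(\delta):=\delta^{1-\xi}\log(e/\delta).$$

Let $W$ be any weight with $\mathbb I\{f>u\}\le W\le\mathbb I\{f\ge u\}$. It agrees with $S_J(f/u)$ outside $A=\{|f/u-1|\le\delta_u/2\}$. By (6), $P(A)\le K\delta_uu^{-\alpha}$, and $|y|=Y$ on $A$. So (8) yields
$$u^{\alpha-1}E[yW]=\frac{\dot\Psi}{\alpha-1}+O(\omega(\delta_u)).\tag{10}$$

Now take $u=q_\beta(\theta)$ and write
$$f_+^{p-1}W=u^{p-1}W+(p-1)\int_u^\infty t^{p-2}\,\mathbb I\{f>t\}\,dt.$$
Apply (10) to each term, noting that $\omega(\delta')\le K\omega(\delta)$ for $\delta'\le\delta\le1$. With (7), this gives
$$\beta^{p\xi}\,h^\top\nabla C_\beta(\theta)=\frac{p\dot\Psi}{\alpha-p}+O(\omega(\beta^\tau)),\qquad h^\top\Gamma_\beta=p\xi\dot\Psi+O(\omega(\beta^\tau)).\tag{11}$$
The constants are uniform over $h\in B$. Comparing the first formula at $\beta$ and at $\beta_0$ proves (5). ∎

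### 4.3. Proof of Theorem 3.1(a)

The algorithm is scale invariant, so we keep the normalization $w(\theta)=1$. Fix a direction $h$ and one block. Then $N\asymp n/d$ is large. Put $\varrho=\beta_0^\tau=(N\beta_0)^{-1/2}$.

***Step 1: The pilot estimates.*** Apply (6) and Chebyshev's inequality to the numbers of exceedances of $(i\beta_0)^{-\xi}(1\pm K\varrho)$, for $i=1,2$. With probability at least $0.9$, we get $\hat q_i=(i\beta_0)^{-\xi}(1+O(\varrho))$ for both $i$. On this event $\hat\xi=\xi+O(\varrho)$. Since $\varrho\log N\to0$, it follows that
$$\frac{u_j^{-\alpha}}{\beta_j}=1+O((1+j)\varrho),\qquad \beta_j\asymp\Big(\frac{b_j^\alpha}{N}\Big)^{1/(1+2\tau)},\qquad b_J\asymp N^{-\xi\tau/(1+\tau)}.$$
We condition on a pilot sample in this event.

***Step 2: Bias and variance at each threshold.*** By Lemma 4.1(i) and (iii),
$$ET_j=I(g)(D_{b_j}-D_{b_{j-1}})\Psi+O\big(\beta_j^\tau/b_j+(1+j)\varrho\,b_j^{\alpha-1}\big).$$
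For $j\ge1$, Lemma 4.1(ii) and the boundedness of $g$ give
$$\big|(D_{b_j}-D_{b_{j-1}})g(f_s/u_j)\big|\le Kb_j^{-1}\min\{1,(b_jY/u_j)^m\}.$$
By (8), the second moment of the left side is at most $Kb_j^{\alpha-2}\beta_j$. The same holds for $j=0$, because $|D_1g(f_s/u_0)|\le K\,\mathbb I\{\max(f_1,f_{-1})>u_0\}$. Hence
$$\sqrt{\operatorname{Var}T_j}\le Kb_j^{-1}\big(b_j^\alpha/(N\beta_j)\big)^{1/2}\le K\beta_j^\tau/b_j.$$

The main terms telescope, so
$$E\Big|\sum_jT_j-I(g)\dot\Psi\Big|\le K\varrho\sum_{j=0}^Jb_j^{\alpha\tau/(1+2\tau)-1}+Kb_J^{\alpha-1}.$$
The sum is geometric. Its first term contributes order $N^{-\tau/(1+2\tau)}$. Its last term contributes order $N^{-(1-\xi)\tau/(1+\tau)}$, which is also the order of $b_J^{\alpha-1}$. So the right side is at most $K\varepsilon_N$, where $\varepsilon_N=N^{-\gamma}$, with an extra factor $\log N$ if $\xi=\tau/(1+2\tau)$.

Replacing $\hat\xi,\hat\alpha$ by $\xi,\alpha$ in the final multiplier costs a relative error $O(\varrho)$. By Markov's inequality, the block output is within $K\varepsilon_N$ of $p\xi\dot\Psi$ with unconditional probability at least $0.8$.

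***Step 3: All directions.*** With $L$ blocks, Hoeffding's inequality shows that the median fails this bound with probability at most $e^{-0.18L}\le\eta5^{-d}$. So, with probability at least $1-\eta$, the bound holds at every point of the net.

For $\beta\le d/n$ we have $\omega(\beta^\tau)\le K\varepsilon_N$. By (11), $|\mu_h-h^\top\Gamma_\beta|\le K\varepsilon_N$ on the net, for all these $\beta$. The definition of $\hat\Gamma$ then gives $|h^\top(\hat\Gamma-\Gamma_\beta)|\le2K\varepsilon_N$ on the net. Therefore $\|\hat\Gamma-\Gamma_\beta\|_B\le4K\varepsilon_N$. ∎

### 4.4. Proof of Theorem 3.2(a)

Step 2 below adapts the midpoint argument for convex losses in [2]. Step 3 uses the localization method for Gibbs and Bayesian posteriors [7, 9].

By (7), $w^p$ is a pointwise limit of convex functions, so $\Psi=w^\alpha$ is convex. Each $q_\beta$ is lower semicontinuous, by Fatou's lemma. Also $\log w$ is the uniform limit of $\log(\beta^\xi q_\beta)$. Hence $\Psi$ is lower semicontinuous and has a minimizer $\theta^*\in\Theta$.

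***Step 1: Localization.*** We use the Vapnik–Chervonenkis relative deviation bounds [5, Theorem 5.1]. They imply that, with probability at least $1-\eta/3$, every open half-space $A$ satisfies
$$P(A)\le2\hat P(A)+\epsilon,\qquad \hat P(A)\le2P(A)+\epsilon,\qquad \epsilon=K\,\frac{d\log(n/d)}{n}.$$
For large $n/d$ we have $\epsilon\le\beta_0/8$. Condition on a first half-sample with this property, and put $\psi(\theta)=\Psi(\theta)\hat u^{-\alpha}$.

By (6) and monotonicity in $u$, for $k\in\{1,16\}$ the inequality $\hat P(\theta^\top X>u)\le k\beta_0$ forces $\Psi(\theta)u^{-\alpha}\le3k\beta_0$. Conversely, this inequality holds with $k=1$ if $\Psi(\theta)u^{-\alpha}\le\beta_0/4$, and with $k=16$ if $\Psi(\theta)u^{-\alpha}\le6\beta_0$. Hence $\hat u>0$ and
$$\beta_0/4\le\psi(\theta^*)\le3\beta_0,\qquad\{\psi\le2\psi(\theta^*)\}\subset\hat\Theta\subset\{\psi\le48\beta_0\}.\tag{12}$$

***Step 2: Curvature.*** Put
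$$\Delta(\theta)=\psi(\theta)-\psi(\theta^*),\qquad Z_\theta=\varphi(\theta^\top X/\hat u)-\varphi(\theta^{*\top}X/\hat u).$$
Let $\Phi(x)=\int_{-\infty}^x\varphi$. On the convex set $\{\psi\le48\beta_0\}$, formula (6) and $\beta_0^{1+\tau}=d/n$ give
$$E\varphi(\theta^\top X/\hat u)=I(\varphi)\psi(\theta)+O(d/n),\qquad E\Phi(\theta^\top X/\hat u)=I(\Phi)\psi(\theta)+O(d/n).$$
Here $I(\varphi)=\int_1^2x^{-\alpha}dx$, and integration by parts gives $I(\Phi)\le2I(\varphi)/(\alpha-1)$.

Since $\Phi$ is convex with $1$-Lipschitz derivative,
$$\Phi(x)-\Phi(z)-\varphi(z)(x-z)\ge\tfrac12(\varphi(x)-\varphi(z))^2.$$
Adding this inequality for $x$ and $x'$ at their midpoint $z$ yields
$$(\varphi(x)-\varphi(x'))^2\le4\Big[\Phi(x)+\Phi(x')-2\Phi\Big(\frac{x+x'}2\Big)\Big].$$
Take expectations, and use $\psi((\theta+\theta^*)/2)\ge\psi(\theta^*)$. For $\theta\in\hat\Theta$ we obtain
$$EZ_\theta=I(\varphi)\Delta(\theta)+O(d/n),\qquad EZ_\theta^2\le4I(\Phi)\Delta(\theta)+O(d/n).\tag{13}$$

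Let $\Sigma_\theta$ be the sum of $Z_\theta$ over the second half-sample. We have $|Z_\theta|\le1$, $e^x\le1+x+x^2$ for $|x|\le1$, and $4\lambda I(\Phi)\le I(\varphi)/2$. Therefore
$$Ee^{-\lambda\Sigma_\theta}\le\exp(-cn\Delta(\theta)+Kd).\tag{14}$$

***Step 3: Comparing volumes.*** Let $\Theta_0=\{\Delta\le d/n\}$, and let $V$ be its volume. By (12), $\Theta_0\subset\hat\Theta$. Convexity of $\Delta$ gives $\operatorname{vol}\{\Delta\le td/n\}\le t^dV$ for $t\ge1$. In particular, $V>0$.

Sum (14) over the shells $\{j<n\Delta/d\le j+1\}$. For every integer $T$ exceeding a constant,
$$E\int_{\hat\Theta\cap\{\Delta>Td/n\}}\frac{n\Delta(\theta)}{d}\,e^{-\lambda\Sigma_\theta}d\theta\le V\sum_{j\ge T}(j+1)^{d+1}e^{-cjd+Kd}\le Ve^{-cTd/2}.$$
So, with probability at least $1-\eta/3$, the integral is at most $3\eta^{-1}Ve^{-cTd/2}$.

For the normalizing constant, let $\bar\Sigma$ be the average of $\Sigma_\theta$ over $\Theta_0$. By (13) and Jensen's inequality, $Ee^{\bar\Sigma}\le e^{Kd}$. Hence, with probability at least $1-\eta/3$,
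$$\int_{\hat\Theta}e^{-\lambda\Sigma_\theta}d\theta\ge Ve^{-\lambda\bar\Sigma}\ge(\eta/3)Ve^{-Kd}.$$

Take $T$ to be a large constant. Then the mean of $n\Delta/d$ under the density of Algorithm 2 is at most $T+1$. By Jensen's inequality, $\Delta(\hat\theta)\le Kd/n$. With (12), this gives
$$\Psi(\hat\theta)/\Psi(\theta^*)\le1+\frac{Kd}{n\beta_0}=1+K\beta_0^\tau.$$
Now (7) proves the claim for all $\beta\le\beta_0$ at once. ∎

### 4.5. Proofs of the lower bounds

All three lower bounds use one family of laws. It perturbs the dependence at large radii, in a way that almost cancels in every one-dimensional tail.

***Step 1: The family.*** Let $R,U,G$ be independent, where $P(R>t)=t^{-\alpha}$ for $t\ge1$, $U$ is uniform on $[-1,1]$, and $G\sim N(0,I_{d-1})$.

Fix an integer $m'\ge\alpha(1+\tau)$. The function $a_+^{\alpha-1}$ is not a polynomial on $[-1,1]$. Let $\zeta$ be a small positive multiple of its residual after $L^2$ projection onto the polynomials of degree less than $m'$. Then
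$$|\zeta|\le\tfrac12,\qquad E[U^j\zeta(U)]=0\quad(0\le j<m'),\qquad c_\zeta:=E[U_+^{\alpha-1}\zeta(U)]>0.$$
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Take $b,\kappa\in(0,1]$ and $r\ge1$ with
$$\kappa\,b^{\alpha(1+\tau)}r^{\alpha\tau}\le1.\tag{15}$$

For a unit vector $\nu\in\mathbb R^{d-1}$, define $P_\nu$ as follows. With probability $\frac12$, set $X=R\,(U,0)$. Otherwise set $X=R\,(bA,G)$, where, given $(R,G)$, the variable $A$ has density
$$\tfrac12\big[1+\kappa\,\chi(R/r)\operatorname{sign}(\nu^\top G)\,\zeta(a)\big],\qquad|a|\le1.$$
Let $P_0$ be the law obtained with $\kappa=0$. Each $P_\nu$ is multivariate regularly varying, since $X/R$ has Gaussian tails and its conditional law does not depend on $R$ once $R\ge2r$.

**Lemma 4.2.** *Under (15), $P_\nu$ satisfies (4) for every $\theta=(\theta_1,s)\ne0$, with a constant $M_0(\alpha,\tau)$. Moreover,*
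$$\Psi_\nu(\theta)=\tfrac12E(\theta_1U)_+^\alpha+\tfrac12E\Big[(b\theta_1U+s^\top G)_+^\alpha\big(1+\kappa\operatorname{sign}(\nu^\top G)\zeta(U)\big)\Big]\asymp|\theta|^\alpha.$$

After enlarging $M_0$, we therefore have $P_\nu\in\mathcal P(e_1,B_0)$.

**Lemma 4.3.** *For each $c_0>0$ there is $c_*>0$ with the following property. Suppose that $n\kappa^2r^{-\alpha}\le c_*d$. Suppose also that each possible decision is "successful" only for a set of $\nu$ of uniform measure at most $\min\{\frac12,e^{-c_0d}\}$. Then every decision rule based on $n$ observations is unsuccessful with probability at least $1/4$ under some $P_\nu$.*

***Step 2: The gradient at $e_1$.*** The law of $e_1^\top X$ is continuous and does not depend on $\nu$. By (7), $q_\beta=q_\beta(e_1)\asymp\beta^{-\xi}$ and $C_\beta(e_1)\asymp\beta^{-p\xi}$.

Since $EG=0$ and $E[G\operatorname{sign}(\nu^\top G)]=\sqrt{2/\pi}\,\nu$, the last $d-1$ coordinates of $\nabla C_\beta(e_1)$ equal $\sigma_\beta\nu$, where
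$$\sigma_\beta=\frac{p\kappa}{\beta\sqrt{2\pi}}\,E\big[\chi(R/r)\,\zeta(U)\,R^p(bU)^{p-1};\ RbU>q_\beta\big].$$
If $q_\beta\ge2rb$, then $\chi=1$ on this event. Integrating over $R$ shows that the expectation equals $\frac{\alpha}{\alpha-p}c_\zeta b^{\alpha-1}q_\beta^{p-\alpha}$. In all cases, its modulus is at most $b^{p-1}E[R^p;R>r]$. Hence
$$\beta^{p\xi}\sigma_\beta\asymp\kappa b^{\alpha-1}\ \text{ if }q_\beta\ge2rb,\qquad \beta^{p\xi}|\sigma_\beta|\le K\kappa b^{\alpha-1}(\beta^\xi rb)^{p-\alpha}\ \text{ always}.\tag{16}$$

***Step 3: Proof of Theorem 2.2(b).*** For a large constant $L$, take $\kappa=1$, $rb=L\beta_0^{-\xi}$ and $b=(rb)^{-\tau}$. Then (15) holds and $b^\alpha=L^{-\alpha\tau}\delta$. By (16),
$$\beta_0^{p\xi}|\sigma_{\beta_0}|\le KL^{p-\alpha}b^{\alpha-1},$$
whereas $\beta^{p\xi}\sigma_\beta\ge cb^{\alpha-1}$ once $\beta/\beta_0$ is below a constant depending on $L$. Choose $L$ with $KL^{p-\alpha}\le c/2$. The two quantities then differ by at least $cb^{\alpha-1}/2\asymp\delta^{1-\xi}$. ∎

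***Step 4: Proof of Theorem 3.1(b).*** Consider two choices of parameters:
$$\text{(I)}\qquad\kappa=1,\qquad r^{-\alpha}=c_*d/n,\qquad b=r^{-\tau/(1+\tau)};$$
$$\text{(II)}\qquad b=1,\qquad r^{-\alpha(1+2\tau)}=c_*d/n,\qquad\kappa=r^{-\alpha\tau}.$$
Both satisfy (15) and $n\kappa^2r^{-\alpha}=c_*d$. In both, $rb=o((n/d)^\xi)$, so $q_\beta\ge2rb$ for $\beta\le d/n$ and large $n/d$.

By (16), the last $d-1$ coordinates of $\Gamma_\beta$ equal $t\nu$, where $t\asymp\kappa b^{\alpha-1}$ does not depend on $\nu$. The order of $t$ is $(d/n)^{(1-\xi)\tau/(1+\tau)}$ in (I) and $(d/n)^{\tau/(1+2\tau)}$ in (II).

Call an estimate successful if its error in $\|\cdot\|_{B_0}=\frac12|\cdot|$ is at most $t/4$. For a fixed estimate, success confines $\nu$ to a cap $\{\nu^\top e\ge\frac12\}$ with $|e|=1$. For $a>0$, the cap $\{\nu^\top e\ge a\}$ has measure at most $\min\{\frac12,e^{-(d-1)a^2/2}\}$ [1, Lemma 2.2]. Lemma 4.3, applied to (I) and to (II), proves the claim. ∎

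***Step 5: Proof of Theorem 3.2(b).*** Let $Q$ be an invertible matrix whose rows are the vertices of a simplex in the hyperplane $\{\theta_1=1\}$ that contains $\{(1,s):|s|\le1\}$. By Lemma 4.2, the law of $QX$ belongs to $\mathcal P(\Theta)$. Choosing a portfolio in $\Theta$ for $QX$ amounts to choosing a point $(1,bx)$ of this simplex for $X$.

Use the parameters (I), so that $b^\alpha\asymp(d/n)^{\tau/(1+\tau)}$. With $F_0=EU_+^\alpha$, we have
$$\Psi_\nu(1,bx)=\tfrac12F_0+\tfrac12b^\alpha F_\nu(x),\qquad F_\nu(x)=E(U+x^\top G)_+^\alpha+E\big[\operatorname{sign}(\nu^\top G)\Lambda(x^\top G)\big],$$
where $\Lambda(z)=E[\zeta(U)(U+z)_+^\alpha]$. The function $\Lambda$ is Lipschitz. Indeed, $\Lambda'$ is bounded for $z\le2$, and for $z>2$ the vanishing moments of $\zeta$ give $\Lambda'(z)=O(z^{\alpha-1-m'})$.

The function $t\mapsto F_\nu(-t\nu)$ depends on neither $d$ nor $\nu$. At $t=0$ it equals $F_0$ and has derivative $-\alpha c_\zeta\sqrt{2/\pi}<0$. So there are constants $t_0\in(0,1]$ and $c_2>0$ with
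$$F_\nu(-t_0\nu)\le F_0-2c_2.$$

Call $x$ successful if $F_\nu(x)\le F_0-c_2$. The first term of $F_\nu(x)$ is at least $F_0$, by Jensen's inequality. Three facts now restrict success.

- The second term is odd in $\nu$. So $x$ cannot be successful for both $\nu$ and $-\nu$.
- The second term vanishes when $x$ is replaced by its projection orthogonal to $\nu$. It is therefore at most $K|\nu^\top x|$ in modulus, and success forces $|\nu^\top x|\ge c$.
- Since $|\zeta|\le\frac12$, we have $F_\nu(x)\ge\frac12E(x^\top G)_+^\alpha=c|x|^\alpha$. So success forces $|x|\le K$.

By the cap bound, each $x$ is successful on a set of measure at most $\min\{\frac12,2e^{-c(d-1)}\}$. This is at most $e^{-c_0d}$ for a suitable $c_0>0$. By Lemma 4.3, under some $P_\nu$ the chosen point $\tilde x$ satisfies, with probability at least $1/4$,
$$\Psi_\nu(1,b\tilde x)\ge\Psi_\nu(1,-bt_0\nu)+\tfrac12c_2b^\alpha\ge(1+cb^\alpha)\,\Psi_\nu(1,-bt_0\nu).$$
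The point $(1,-bt_0\nu)$ is feasible. By (7), the corresponding ratio of CVaRs is at least $(1+cb^\alpha)^{p\xi}(1-K\beta^\tau)$. Since $b^\alpha\asymp\beta_0^\tau$, the claim follows when $\beta/\beta_0$ is below a small constant. ∎

## 5. Conclusions

Extrapolation of CVaR and its gradient requires only regular variation of the individual portfolio tails. A univariate second-order condition then determines the optimal statistical rates, with $n/d$ as the effective sample size.

Two logarithmic gaps remain: one in (5), and one in Theorem 3.1 at $\xi=\tau/(1+2\tau)$. We have not treated adaptation to an unknown $\tau$. The net in Algorithm 1 and the integration in Algorithm 2 can be expensive for large $d$, and we leave open whether the same rates are attainable in polynomial time.

## Appendix A. Proofs of intermediate lemmas

**Proof of Lemma 4.1.** (i) We have $Eg(f_s/u)=\int g'(x)P(f_s>ux)\,dx$, and $\Psi(s)\le M^\alpha$ for $|s|\le1$. By (6),
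$$\big|u^\alpha Eg(f_s/u)-I(g)\Psi(s)\big|\le K\varepsilon u^{-\alpha\tau}.$$
Applying $D_{\varepsilon b}$ multiplies this bound by at most $K/(\varepsilon b)$.

(ii) The left side vanishes unless $f+|y|/2>0$, and then $|y|=Y$. Since $\sum_la_l=0$ and $|g'|\le K$, it is at most $KY/u$. By Taylor's formula and the exactness of $D_{\varepsilon b}$ on polynomials, it is also at most $K(\varepsilon b)^{m-1}\varepsilon^{1-m}(Y/u)^m$.

(iii) Take the function $g$ of Algorithm 1. It is a test function at scale $1$, with $I(g)>0$. For $b'\le b$, parts (i) and (ii), together with (8), give
$$I(g)\,|D_b\Psi-D_{b'}\Psi|\le Kb^{\alpha-1}+Ku^{-\alpha\tau}/b'.$$
Let $u\to\infty$. It follows that $D_b\Psi$ has a limit $\dot\Psi$ as $b\to0$, and that (iii) holds. Finally, $|D_1\Psi|\le K$ gives $|\dot\Psi|\le K$. ∎

**Proof of Lemma 4.2.** By homogeneity, take $|\theta|=1$. Put $Z=b\theta_1U+s^\top G$. The moments of $Z$ are bounded independently of $d$, and $EZ_+^\alpha\ge E(s^\top G)_+^\alpha$ by Jensen's inequality. Since $|\zeta|\le\frac12$, the stated expression satisfies $\Psi_\nu(\theta)\asymp1$.

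Define $H(z)=\int_{1/z}^\infty(1-\chi(t))\,\alpha t^{-\alpha-1}dt$ for $z>0$, and $H(z)=0$ otherwise. This function is smooth and vanishes for $z\le\frac12$. For $z\ge1$ it equals $z^\alpha$ minus a constant. Thus $0\le H(z)\le z_+^\alpha$ and $|H^{(m')}(z)|\le K|z|^{\alpha-m'}$. Integrating over $R$ gives
$$\begin{aligned}P_\nu(\theta^\top X>u)={}&\tfrac12E\min\{1,(\theta_1U/u)_+^\alpha\}+\tfrac12E\min\{1,(Z/u)_+^\alpha\}\\&+\tfrac\kappa2E\Big[\operatorname{sign}(\nu^\top G)\,\zeta(U)\big\{(Z/u)_+^\alpha-r^{-\alpha}H(rZ/u)\big\}\Big].\end{aligned}$$
Removing the two minima costs $O(u^{-\alpha(1+\tau)})$, because $|\min\{1,z^\alpha\}-z^\alpha|\le z^{\alpha(1+\tau)}$ for $z\ge0$.

It remains to bound the term with $H$. Condition on $G$, and put $y=s^\top G$, $\bar y=\max\{|y|,b\}$ and
$$\mathcal E=r^{-\alpha}E_U\big[\zeta(U)H\big(r(b\theta_1U+y)/u\big)\big].$$
Then $|\mathcal E|\le Ku^{-\alpha}b^{m'}\bar y^{\,\alpha-m'}$. For $|y|\le2b$, this follows from $H(z)\le z_+^\alpha$. For $|y|>2b$, it follows from Taylor's formula and the vanishing moments of $\zeta$.

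Moreover, $\mathcal E=0$ unless $u\le4r\bar y$. We may therefore multiply the bound by $(4r\bar y/u)^{\alpha\tau}$. Since $m'\ge\alpha(1+\tau)$ and $\bar y\ge b$,
$$\kappa|\mathcal E|\le K\kappa\,u^{-\alpha(1+\tau)}r^{\alpha\tau}b^{m'}\bar y^{\,\alpha(1+\tau)-m'}\le K\kappa\,b^{\alpha(1+\tau)}r^{\alpha\tau}u^{-\alpha(1+\tau)}.$$
By (15), this is at most $Ku^{-\alpha(1+\tau)}$. As $\Psi_\nu(\theta)\asymp1$, (6) follows. ∎

**Proof of Lemma 4.3.** This is Fano's argument. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence of the underlying variables gives
$$\mathrm{KL}(P_\nu\,\|\,P_0)\le\kappa^2P(R>r)=\kappa^2r^{-\alpha}.$$
Draw $\nu$ uniformly. Let $\pi_1$ be the success probability when the data come from $P_\nu$. Let $\pi_0$ be the success probability when they come from $P_0$, independently of $\nu$. Then $\pi_0\le\min\{\frac12,e^{-c_0d}\}$. By data processing, the binary divergence satisfies $\mathrm{kl}(\pi_1,\pi_0)\le c_*d$.

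If $\pi_1\ge\frac34$, then
$$\mathrm{kl}(\pi_1,\pi_0)\ge\max\big\{\tfrac18,\ \tfrac34c_0d-\log2\big\}.$$
For small enough $c_*$, this exceeds $c_*d$ for every $d$. So $\pi_1<\frac34$, which proves the lemma. ∎
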